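\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\QED}{\hfill QED}
\newcommand{\Order}{\mathrm{O}}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}

\begin{document}

\begin{center}
{\LARGE When a Sublinear Unpopularity Factor Can Be Found: \\[1mm]
Preference Lists with and without Ties}\\
\vspace{8mm}
{\large Claude. Autonomous unpublished manuscript}

\begin{quote}
{\bf Abstract}
We study one-sided matching instances with $n$ applicants that are promised
to have a matching of unpopularity factor at most $k$.
The case $k=1$ is the popular matching problem,
and factor $n-1$ can always be attained.
For $k=2$, we give a deterministic polynomial time algorithm that finds
a matching of factor $\Order(\tau+n/\sqrt{\log n})$,
where $\tau$ is the number of lists containing ties.
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm attains factor $o(n)$
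when $k=2$ and a fixed positive fraction of the lists may contain ties,
or when $k=3$ and all lists are strict.
Under the Exponential Time Hypothesis, none attains $o(n/\log n)$
when $k=2$ and all lists are strict.
\end{quote}
\end{center}

\section{Introduction}

This paper asks when a matching of sublinear unpopularity factor
can be computed from one-sided preference lists.
Popular matchings go back to G\"ardenfors~\cite{GARDENFORS}.
Abraham et al.~\cite{ABRAHAM} showed how to find one in polynomial time
when one exists.
Matsui and Hamaguchi~\cite{MH} described all of them, in the presence of ties,
as the feasible solutions of a single assignment problem.

Many instances have no popular matching.
For these, McCutchen~\cite{MCCUTCHEN} proposed minimizing
the {\em unpopularity factor}, the largest ratio by which
a matching can lose a vote.
Popular matchings are those of factor at most one,
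and every Pareto optimal matching of $n$ applicants has factor at most $n-1$.
McCutchen proved that it is NP-hard to decide whether factor two is attainable,
which excludes approximation ratios below $3/2$.
Huang et al.~\cite{HUANG} extended the algorithm of~\cite{ABRAHAM}
to all instances, and bounded the factor of its output
in terms of the number of rounds it takes.
We know of no published polynomial time algorithm with a sublinear
worst-case guarantee, even for instances whose optimum is two.

We give such an algorithm and show that its scope cannot be widened.
If the optimum is at most two and only $o(n)$ lists contain ties,
then factor $o(n)$ can be found in polynomial time.
If a fixed positive fraction of the lists may contain ties,
or if the optimum may be three, then this task is NP-hard.
It follows that the best approximation ratio for the least unpopularity factor
is $\Theta(n)$, unless $\mathrm{P}=\mathrm{NP}$.
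Our algorithm replaces the single assignment problem of~\cite{MH}
by polynomially many, and then improves the best solution
through a sequence of votes.

\section{Main Result}

An instance consists of a set $A$ of {\em applicants}, a set $P$ of {\em posts},
and a preference list for each applicant, which is a weak order on some of the posts.
The word ``prefers'' always means strict preference.
Each list ends with a {\em last resort}, which is worse than
all its other posts and occurs in no other list.
Last resorts are not counted in the length of a list.
Let $E$ be the set of pairs $(a,p)$ such that $p$ is on the list of $a$.
We put $n=|A|$ and $m=|E|$, and we write $\tau$ for the number of applicants
whose lists contain a tie.

A {\em matching} $M\subseteq E$ gives every applicant $a$ one post $M(a)$,
and gives no post to two applicants.
We say that $a$ {\em holds} $M(a)$.
Let $\phi(M',M)$ be the number of applicants $a$ who prefer $M'(a)$ to $M(a)$.
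The {\em unpopularity factor} $u(M)$ is the least $k\geq 0$ such that
\[
 \phi(M',M)\leq k\,\phi(M,M') \quad \mbox{for every matching } M',
\]
and $u(M)=\infty$ if there is no such $k$.
Thus $M$ is popular exactly when $u(M)\leq 1$.
We write $u^*$ for the minimum of $u(M)$ over all matchings.

Let $f(a)$ be the set of first choices of $a$, and let $G_1$ be the bipartite graph
with edge set $E_1=\{(a,p)\mid p\in f(a)\}$.
Let $P_1$ be the set of posts covered by every maximum matching of $G_1$.
(Matchings of $G_1$ need not cover $A$.)
Let $s(a)$ be the set of best posts of $a$ outside $P_1$, and put
$E_2=\{(a,p)\mid p\in f(a)\cup s(a)\}$.
The case $u^*\leq 1$ is solved by the following theorem.

\begin{Theorem}[{\rm Abraham et al.~\cite{ABRAHAM}}]\label{AIKM}
A matching $M$ is popular if and only if $M\subseteq E_2$ and
$M\cap E_1$ is a maximum matching of $G_1$.
\end{Theorem}

Our algorithm treats the next case.

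\begin{Theorem}\label{Alg}
Given an instance with $u^*\leq 2$ and an integer $t$ with $1\leq t\leq n$,
a deterministic algorithm finds, in $8^t m^{\Order(1)}$ time, a matching $M$ with
\[
 u(M)\leq \frac{27n}{\sqrt{t}}+20\tau+14 .
\]
In particular, when $u^*\leq 2$, a matching of factor
$\Order(\tau+n/\sqrt{\log n})$ can be found in polynomial time.
\end{Theorem}

Both the term in $\tau$ and the assumption $u^*\leq 2$ are needed.

\begin{Theorem}\label{Linear}
There is a constant $c>0$ for which the following problems are NP-hard.
\begin{itemize}
\item[{\rm (i)}] For any fixed rational $\gamma\in(0,1]$,
distinguish $u^*\leq 2$ from $u^*\geq c\gamma n$ among instances with $\tau\leq\gamma n$.
This holds even if every list has at most one tie, consisting of two posts.
\item[{\rm (ii)}] Distinguish $u^*\leq 3$ from $u^*\geq cn$
among instances with strict lists.
\end{itemize}
\end{Theorem}

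Our last result limits what can be done for strict lists and $u^*\leq 2$.

\begin{Theorem}\label{Strict}
Consider instances with strict lists.
\begin{itemize}
\item[{\rm (i)}] Under the Exponential Time Hypothesis (ETH),
no polynomial time algorithm finds a matching of factor $o(n/\log n)$
in every instance with $u^*\leq 2$.
\item[{\rm (ii)}] For every fixed $d\geq 240$, it is NP-hard to distinguish
$u^*\leq 2$ from $u^*>d/60-2$ when all lists have length at most $d$.
\end{itemize}
\end{Theorem}

The table shows the best factor that can be guaranteed in polynomial time.
The entries $\Theta(n)$ assume $\mathrm{P}\neq\mathrm{NP}$,
and the lower bound in the entry $n/(\log n)^{\Theta(1)}$ assumes ETH.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc}
 & $u^*\leq 1$ & $u^*\leq 2$ & $u^*\leq k$, fixed $k\geq 3$ \\ \hline
strict lists & $1$ & $n/(\log n)^{\Theta(1)}$ & $\Theta(n)$ \\
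lists with ties & $1$ & $\Theta(n)$ & $\Theta(n)$
\end{tabular}
\end{center}

\section{Structure of Matchings with a Small Factor}

For a matching $M$, we define a digraph $D(M)$ on $P$.
It has an arc from $M(a)$ to each other post $q$ that $a$ likes at least as much as $M(a)$.
The arc has length $1$ if $a$ prefers $q$, and length $0$ if the two posts are tied.
To {\em shift} along a path or cycle is to move the holder of the tail of each arc
to its head.
If a path ends at a matched post, then the holder of that post is {\em evicted},
that is, sent to her last resort.
An {\em improvement} is a cycle of positive length,
or a path of positive length that ends at an unmatched post.

The first lemma is McCutchen's description of the factor
by pressures~\cite{MCCUTCHEN}. We include a proof.

\begin{Lemma}\label{Path}
If $D(M)$ contains an improvement, then $u(M)=\infty$.
Otherwise $u(M)$ is the maximum length of a path in $D(M)$,
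which is also the maximum length of a walk.
For an integer $k\geq 0$, we have $u(M)\leq k$ if and only if there are
{\em prices} $\pi:P\to\{0,\ldots,k\}$ that vanish on unmatched posts and satisfy
$\pi(q)\geq\pi(p)+\ell$ for every arc $(p,q)$ of length $\ell$.
\end{Lemma}

\noindent
{\bf Proof.}
A shift along an improvement helps some applicant and hurts none, so $u(M)=\infty$.
Suppose that there is no improvement.
Then all cycles have length zero, so paths and walks have the same maximum length $\lambda$.
If $\lambda>0$, a shift along a longest path helps $\lambda$ applicants and hurts one.
Hence $u(M)\geq\lambda$.

For any matching $M'$, the moves $(M(a),M'(a))$ with $M(a)\neq M'(a)$ form
disjoint cycles and paths, and each of these paths ends at a post unmatched in $M$.
Delete the moves of the applicants who are hurt.
The remaining pieces lie in $D(M)$.
A piece of positive length is not an improvement,
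so it is a path ending at the post of an applicant who is hurt.
Different pieces end at different posts.
Thus $\phi(M',M)\leq\lambda\,\phi(M,M')$.

Prices exclude improvements and paths of length more than $k$.
Conversely, if $u(M)\leq k$, let $\pi(p)$ be the maximum length of a walk ending at $p$.
\QED

\bigskip

Lemma~\ref{Path} shows that $u(M)$ can be computed in polynomial time.
It also gives the elementary upper bounds against which we measure our results.
A matching is {\em rank-maximal} if it has as many first choices as possible,
subject to this as many second choices as possible, and so on,
last resorts being ignored.
Such a matching can be found in polynomial time~\cite{IRVING}.

\begin{Lemma}\label{Trivial}
If all lists have length at most $d$, then every rank-maximal matching $M$
satisfies $u(M)\leq\min\{n-1,d\}$.
\end{Lemma}

\noindent
{\bf Proof.}
Clearly $D(M)$ has no improvement.
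Take a path of length $\lambda\geq 1$.
Let $a_1,\ldots,a_\lambda$ hold the tails of its arcs of length one, in order,
and let $a_{\lambda+1}$ hold its last post.
These applicants are distinct, so $\lambda\leq n-1$.
Let $r_i$ be the rank of $M(a_i)$ for $a_i$, where a last resort has rank $d+1$.
A shift along the subpath from $M(a_i)$ to $M(a_{i+1})$
promotes $a_i$, evicts $a_{i+1}$, and changes no other rank.
Rank-maximality therefore forces $r_{i+1}<r_i$, and so $\lambda\leq d$.
\QED

\bigskip

We now turn to matchings of factor two.
As in~\cite{MH}, we use a minimum vertex cover of $G_1$,
but here we need a particular one.

\begin{Theorem}[{\rm Dulmage and Mendelsohn~\cite{DM}}]\label{Cover}
The set $P_1\cup\{a\in A\mid f(a)\not\subseteq P_1\}$
is a minimum vertex cover of $G_1$.
\end{Theorem}

By K\H{o}nig's theorem, each edge of a maximum matching of $G_1$
has exactly one end in this cover.
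Hence an applicant $a$ who is joined to $P_1$ by such an edge satisfies $f(a)\subseteq P_1$.

We call $P_1$ and $P\setminus P_1$ the two {\em sides}.
For $(a,p)\in E$, define
\[
 I(a,p)=\{q\in P\mid q \mbox{ is on the same side as } p,
 \mbox{ and } a \mbox{ prefers } q \mbox{ to } p\}.
\]
This set is empty when $(a,p)\in E_2$.
A pair $(a,p)\in E$ is {\em admissible} if $p\notin P_1$,
or if every post that $a$ prefers to $p$ lies in $P_1$.
For $H\subseteq P$, a matching $M$ is {\em $H$-regular} if
\begin{itemize}
\item[(R1)] all pairs of $M$ are admissible,
\item[(R2)] every post in $P_1$ is matched, and
\item[(R3)] every post in $H$ is matched by a pair of $M\cap E_2$.
\end{itemize}

\begin{Lemma}\label{Structure}
Let $u(M^*)\leq 2$, and put $Z=\bigcup_{a\in A}I(a,M^*(a))$.
Then $|Z|\leq n$, and $M^*$ is $H$-regular for every $H\subseteq Z$.
\end{Lemma}

\noindent
{\bf Proof.}
Take prices $\pi:P\to\{0,1,2\}$ for $M^*$, and a maximum matching $M_1$ of $G_1$.

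First, let $S_2$ be the set of posts of price two.
These posts are matched in $M^*$.
Their holders hold first choices, and all first choices of these holders lie in $S_2$.
So replacing the edges of $M_1$ that meet $S_2$ by the pairs of $M^*$ that meet $S_2$
gives a matching of $G_1$.
It would be larger than $M_1$ if $M_1$ missed a post of $S_2$.
Since $M_1$ was arbitrary, $S_2\subseteq P_1$.

Next, let $S_0$ be the set of posts in $P_1$ of price zero.
Let $p\in S_0$ and $(a,p)\in M_1$.
Either $M^*(a)=p$, or $D(M^*)$ has an arc from $M^*(a)$ to $p$.
In both cases $M^*(a)$ is a first choice of $a$ and has price zero.
By Theorem~\ref{Cover}, $f(a)\subseteq P_1$, so $M^*(a)\in S_0$.
There are $|S_0|$ such applicants.
Hence every post of $S_0$ is held in $M^*$ as a first choice.

Posts of positive price are matched, so (R2) follows.
Now let $(a,p)\in M^*$. There are three cases.
\begin{itemize}
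\item If $p\in S_0$, then $(a,p)$ is admissible and $I(a,p)$ is empty.
\item If $p\in P_1\setminus S_0$, then every post that $a$ prefers to $p$ lies in $S_2$.
So $(a,p)$ is admissible, and every post of $I(a,p)$ is held as a first choice.
\item If $p\notin P_1$, then $(a,p)$ is admissible.
Every $q\in I(a,p)$ has positive price, and so is held by some applicant $a'$.
All posts that $a'$ prefers to $q$ lie in $S_2\subseteq P_1$. Thus $q\in s(a')$.
\end{itemize}
This proves (R1) and (R3). All posts of $Z$ are matched, so $|Z|\leq n$.
\QED

\section{Finding a Matching with a Sublinear Factor}

Define the {\em cost} of an $H$-regular matching $M$ by
\[
 w_H(M)=\sum_{a\in A}|I(a,M(a))\setminus H| .
\]
For a given $H$, minimizing this cost is an assignment problem
of the type used in~\cite{MH}.
Let $E_H$ be the set of admissible pairs $(a,p)$ with $p\notin H$ or $(a,p)\in E_2$,
and let $\delta(v)$ be the set of pairs in $E_H$ that contain $v$.
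The problem is
\begin{eqnarray*}
\mbox{AP}(H):\ \mbox{minimize} && \sum_{(a,p)\in E_H}|I(a,p)\setminus H|\;x(a,p)\\
\mbox{subject to}
&& \sum_{e\in\delta(v)}x(e)=1 \quad (\forall v\in A\cup P_1\cup H),\\
&& \sum_{e\in\delta(p)}x(e)\leq 1 \quad (\forall p\in P\setminus(P_1\cup H)),\\
&& x(e)\in\{0,1\} \quad (\forall e\in E_H),
\end{eqnarray*}
and it is solvable in polynomial time.

We first construct a small family that contains a set $H$ with a cheap solution.
The idea of guessing the behavior of a few applicants comes from
exhaustive sampling~\cite{AKK} and from the container method~\cite{KW}.
Two-point sampling~\cite{CG} makes it deterministic.

\begin{Lemma}\label{Sample}
For $1\leq t\leq n$, one can construct in $8^t m^{\Order(1)}$ time
a family $\cal H$ of at most $4n^2 8^t$ subsets of $P$ with the following property.
For every matching $M^*$ with $u(M^*)\leq 2$, there is a set $H\in\cal H$
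such that $M^*$ is $H$-regular and $w_H(M^*)\leq 6n^2/t$.
\end{Lemma}

\noindent
{\bf Proof.}
Choose a prime $N$ with $n\leq N\leq 2n$, and put $g=\lceil n/t\rceil$.
Identify the applicants with $n$ of the residues modulo $N$,
and regard the other residues as dummy applicants with empty lists.
Write each list as a sequence, ordering each tie arbitrarily.

We try all residues $\alpha,\beta$, all sides $\sigma_1,\ldots,\sigma_t$,
and all integers $j_1,\ldots,j_t\geq 0$ with sum at most $t$.
The number of choices is $N^2 2^t\binom{2t}{t}\leq 4n^2 8^t$.
Put $a_i=\alpha+\beta i \bmod N$ and $H_0=\emptyset$.
Obtain $H_i$ from $H_{i-1}$ by adding the first $j_i g$ posts on the list of $a_i$
that lie on side $\sigma_i$ and outside $H_{i-1}$.
If there are not enough such posts, discard the choice.
Otherwise put $H_t$ into $\cal H$.

Fix $M^*$. Write $I_a=I(a,M^*(a))$, with $I_a=\emptyset$ for a dummy,
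and let $Z$ be as in Lemma~\ref{Structure}.
For $q\in Z$, define
\[
 d_q=|\{a\in A\mid q\in I_a\}|,\qquad
 X_q=|\{i\mid q\in I_{a_i}\}|,\qquad
 \mu_q=t d_q/N>0 .
\]
For uniformly random $\alpha,\beta$, the residues $a_1,\ldots,a_t$
are uniform and pairwise independent.
So $X_q$ has mean $\mu_q$ and variance at most $\mu_q$.
We may therefore fix $\alpha,\beta$ with
\begin{equation}\label{Variance}
 \sum_{q\in Z}\frac{(X_q-\mu_q)^2}{\mu_q}\leq |Z|\leq n .
\end{equation}

Let $\sigma_i$ be the side of $M^*(a_i)$ (either side for a dummy), and choose successively
$j_i=\lfloor |I_{a_i}\setminus H_{i-1}|/g\rfloor$.
The set $I_{a_i}$ is an initial segment of the list of $a_i$ restricted to side $\sigma_i$.
Hence step $i$ adds only posts of $I_{a_i}$, and leaves at most $g-1$ of them outside $H_i$.
Thus $H=H_t$ is a subset of $Z$, and $\sum_i j_i=|H|/g\leq t$.
So $H\in\cal H$, and $M^*$ is $H$-regular by Lemma~\ref{Structure}. Moreover,
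\begin{equation}\label{Residue}
 \sum_{q\in Z\setminus H}X_q=\sum_{i=1}^{t}|I_{a_i}\setminus H|\leq t(g-1)\leq n .
\end{equation}
For every real $X$ and every $\mu>0$, we have $\mu\leq 2X+(X-\mu)^2/\mu$.
Combining this with (\ref{Variance}) and (\ref{Residue}) gives
\[
 w_H(M^*)=\sum_{q\in Z\setminus H}d_q
 =\frac{N}{t}\sum_{q\in Z\setminus H}\mu_q
 \leq\frac{3nN}{t}\leq\frac{6n^2}{t}.
\]
\QED

\bigskip

A cheap regular matching may still have a large, or infinite, factor.
We repair it by following a voting path in the sense of~\cite{AK},
in which each step wins by a large majority.
For an integer $K$, the procedure {\sc Repair} repeats the following steps.
\begin{enumerate}
\item If $D(M)$ contains an improvement, shift along it.
\item Otherwise, if $D(M)$ contains a path of length more than $K$,
shift along it. This evicts one applicant.
\item Otherwise, stop.
\end{enumerate}
If the procedure stops, then $u(M)\leq K$ by Lemma~\ref{Path}.

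\begin{Lemma}\label{Repair}
Let $M_0$ be an $H$-regular matching of cost $W$.
Put $R=\lceil\sqrt{W}\,\rceil$ and $K=11R+20\tau+3$.
Started from $M_0$, {\sc Repair} makes at most $R$ evictions
and stops in polynomial time.
\end{Lemma}

\noindent
{\bf Proof.}
Call an applicant {\em fresh} if her list is strict and she has not yet been evicted.
A fresh applicant has only moved up her list.
Let $A_1$ be the set of holders of $P_1$ in $M_0$.
By (R2), $|A_1|=|P_1|$.
By (R1), a fresh member of $A_1$ holds a post of $P_1$,
and all arcs leaving that post end in $P_1$.

Consider an execution of Step 2 that is preceded by $j$ evictions.
At most $e=\tau+j$ applicants are not fresh.
Call a matched post {\em exceptional} if at least one of the following holds:
\begin{itemize}
\item[(E1)] its holder is not fresh;
\item[(E2)] it lies in $P_1$, and its holder is not in $A_1$;
\item[(E3)] it lies in $H$, and its holder differs from its holder in $M_0$.
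\end{itemize}
At most $e$ posts satisfy (E1).
At most $e$ satisfy (E2), since fresh members of $A_1$ hold at least $|P_1|-e$ posts of $P_1$.
Suppose that $p$ satisfies (E3), and that its original holder $a$ is fresh.
By (R3), $I(a,p)=\emptyset$, so $a$ has moved to the other side.
Thus $a\notin A_1$, and she now holds a post satisfying (E2).
Allowing also for original holders who are not fresh,
we see that at most $2e$ posts satisfy (E3).
In total, at most $4e$ posts are exceptional.

The chosen path has at least $K+1$ arcs.
All its posts are matched, because there is no improvement.
Delete its exceptional posts.
This removes at most $8e$ arcs and leaves at most $4e+1$ subpaths,
all of whose posts have fresh holders.
No arc of a subpath goes from $P_1$ to $P\setminus P_1$.
Hence each subpath consists of a part outside $P_1$ followed by a part inside $P_1$,
either of which may be empty.
By (R3), a post of $H$ that is not exceptional has no arc to its own side,
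so it can only be the last post of a part.
Each subpath therefore has at most three arcs that change sides or enter $H$.
Call its other arcs {\em paid}.
The number of paid arcs is at least
\begin{equation}\label{Paid}
 K+1-8e-3(4e+1)=11R+1-20j .
\end{equation}

Let $(p,q)$ be a paid arc, and let $a$ hold $p$.
If $p\in P_1$, then $a\in A_1$, since $p$ is not exceptional.
If $p\notin P_1$, then $a\notin A_1$, since $a$ is fresh.
So $M_0(a)$, $p$ and $q$ are on the same side, and
\[
 q\in I(a,M_0(a))\setminus H .
\]
There are exactly $W$ pairs $(a,q)$ with this property.
Each of them arises from a paid arc at most once in the whole run,
because the shift gives $q$ to $a$, and she never moves down while she is fresh.

If there were $R+1$ evictions, summing (\ref{Paid}) would give
\[
 W\geq\sum_{j=0}^{R}(11R+1-20j)=(R+1)^2>W .
\]
So there are at most $R$ evictions, and $R\leq m$ since $W\leq m$.
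Step 1 decreases the sum of the ranks of the posts held,
so it is executed at most $m$ times in a row.
Each step takes polynomial time.
\QED

\bigskip

\noindent
{\bf Proof of Theorem~\ref{Alg}.}
Solve AP$(H)$ for every $H$ in the family of Lemma~\ref{Sample}.
Among the feasible problems, take a solution $M_0$ of least cost $W$.
Since $u^*\leq 2$, such a solution exists and $W\leq 6n^2/t$.
By Lemma~\ref{Repair}, {\sc Repair} turns $M_0$ into a matching of factor at most
\[
 11\left(\frac{\sqrt{6}\,n}{\sqrt{t}}+1\right)+20\tau+3
 \leq\frac{27n}{\sqrt{t}}+20\tau+14 .
\]
For $n\geq 2$, the choice $t=\lceil\log_2 n\rceil$ gives $8^t\leq 8n^3$,
which proves the last statement.
\QED

\section{Lower Bounds}

Our reductions are built from one gadget, which we call a {\em selector}.
A selector has {\em options} $1,\ldots,r$, and option $i$ has a size $h_i\geq 0$.
For $0\leq j\leq h_i$, there are a {\em lower post} $y_{i,j}$ and an {\em upper post} $z_{i,j}$.
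The last upper posts $z_{1,h_1},\ldots,z_{r,h_r}$ are identified with each other,
and all other posts are distinct.
The posts $y_{i,j}$ with $j\geq 1$ are the {\em signals} of option $i$.
The applicants have the following lists, best post first:
\[
\begin{array}{lll}
\mbox{the {\em chooser}:} & y_{1,0},\ y_{2,0},\ \ldots,\ y_{r,0}; & \\
\mbox{the {\em keeper} of } y_{i,j}: & z_{i,j},\ y_{i,j} & (0\leq j\leq h_i);\\
\mbox{the {\em watcher} of } y_{i,j}: & z_{i,j-1},\ [\mbox{watch list}],\ y_{i,j} & (1\leq j\leq h_i).
\end{array}
\]
A watch list is a sequence of signals of other selectors, to be specified later.
A selector has $1+\sum_i(2h_i+1)$ applicants, and equally many posts.

The applicants of all selectors will be divided into groups.
Each group has as many new {\em overflow posts} as it has members.
These are appended, in a common strict order, to the list of each member,
just before her last resort.

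In {\em state $i$} of a selector, the chooser holds $y_{i,0}$.
In option $i$, the keepers hold their upper posts and the watchers hold their signals.
In the other options, the keepers hold their lower posts and the watchers hold their upper posts.
Every post of the selector is then matched.

Suppose that every selector is in some state, and let $k\geq 2$.
The {\em standard prices} are $k$ for upper posts, $k-1$ for lower posts held by keepers,
and $0$ for posts held by choosers and for unmatched posts.
They satisfy Lemma~\ref{Path} on all arcs that leave these posts.
To prove $u(M)\leq k$, it remains to give each signal held by a watcher
a price in $\{0,\ldots,k-1\}$ that is compatible with her watch list.

In an arbitrary matching, call an applicant a {\em stray}
if she holds no post of her own selector.
A selector without strays is {\em intact}.

\begin{Lemma}\label{Selector}
Let $M$ be a matching of finite factor $u$.
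\begin{itemize}
\item[{\rm (i)}] Every stray holds an overflow post or a post on her watch list.
\item[{\rm (ii)}] If a selector is intact and its chooser holds $y_{i,0}$,
then all signals of option $i$ are held by their watchers.
We then say that the selector {\em selects} option $i$.
\item[{\rm (iii)}] Suppose that some applicants hold posts of a sequence $q_1,q_2,\ldots$,
and that each of them prefers all earlier posts of the sequence to her own.
Then there are at most $u+1$ of these applicants.
\end{itemize}
\end{Lemma}

\noindent
{\bf Proof.}
If a member of a group held her last resort, then an overflow post of that group
would be unmatched, and $D(M)$ would contain an improvement.
This proves (i).
In (ii), the keeper of $y_{i,0}$ must hold $z_{i,0}$.
So the watcher of $y_{i,1}$ must hold $y_{i,1}$,
its keeper must hold $z_{i,1}$, and so on.
In (iii), the posts held form a path, from the latest to the earliest,
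whose arcs all have length one. Now apply Lemma~\ref{Path}.
\QED

\bigskip

Below, a {\em formula} is a conjunction of clauses,
each having three literals on distinct variables.
We write $\nu$ for the number of clauses.
We use the following form of the PCP theorem.

\begin{Theorem}[{\rm Feige~\cite{FEIGE}}]\label{PCP}
There is a constant $\eta>0$ with the following property.
Among formulas in which every variable occurs in exactly five clauses,
it is NP-hard to distinguish satisfiable formulas from those in which
every assignment falsifies at least $\eta\nu$ clauses.
\end{Theorem}

\noindent
{\bf Proof of Theorem~\ref{Linear}.}
Take a formula as in Theorem~\ref{PCP}, and number its occurrences of literals
by $o=1,\ldots,3\nu$.
For each clause, create a selector with one option for each of its three occurrences $o$.
This option has a single signal $b_o$.
For each variable, create a selector with the options {\em true} and {\em false}.
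For each occurrence $o$ of the variable, put a signal $v_o$
into the option that makes the literal at $o$ false.

The watch list of $v_o$ is $b_1,b_2,\ldots,b_{o-1}$.
The watch list of $b_o$ is the single post $v_o$.
All applicants form one group.
This is the {\em strict instance}.
The {\em tied instance} differs only in that the watcher of each $b_o$
is indifferent between $v_o$ and $b_o$.
Both have $10\nu+13\cdot 3\nu/5\leq 18\nu$ applicants,
and the tied instance has $\tau=3\nu$.

Suppose that the formula is satisfiable.
Put the variable selectors into the states given by a satisfying assignment,
and put each clause selector into the state of a true literal.
Whenever $b_o$ is held by its watcher, $v_o$ is held by its keeper.
Use the standard prices, with $k=2$ in the tied instance and $k=3$ in the strict instance.
Give price $1$ to each $b_o$ held by its watcher, and price $0$ to each $v_o$ held by its watcher.
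Every $b_o$ has price at least one, so all arcs from $v_o$ to its watch list
satisfy Lemma~\ref{Path}.
An arc from $b_o$ to $v_o$ leads from price $1$ to price $k-1$, and has length $k-2$.
Thus $u^*\leq 2$ in the tied instance, and $u^*\leq 3$ in the strict instance.

Next, suppose that every assignment falsifies at least $\eta\nu$ clauses.
Let $M$ be a matching of finite factor $u$ in either instance.
We count its strays by Lemma~\ref{Selector}.
At most $u+1$ of them hold overflow posts.
At most $u+1$ hold posts among $b_1,\ldots,b_{3\nu}$.
So the variable selectors have at most $2(u+1)$ strays in total.
These selectors have as many posts as applicants,
so at most $2(u+1)$ of their posts are held by applicants of clause selectors.
Hence there are at most $4(u+1)$ strays,
and at most $4(u+1)$ selectors are not intact.

Give each variable with an intact selector the value that it selects,
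and give the other variables arbitrary values.
A selector that is not intact belongs to one clause, or to a variable occurring in five clauses.
Thus, for at least $\eta\nu-20(u+1)$ falsified clauses,
the clause selector and its three variable selectors are all intact.
Each such clause selects an occurrence $o$ whose literal is false,
and then both $b_o$ and $v_o$ are held by their watchers.
Let $o_1<\cdots<o_r$ be these occurrences. Then
\[
 b_{o_r},\ v_{o_r},\ b_{o_{r-1}},\ v_{o_{r-1}},\ \ldots,\ b_{o_1},\ v_{o_1}
\]
is a path in $D(M)$ of length at least $r-1$, provided $r\geq 1$.
In any case $r\leq u+1$, and therefore $\eta\nu\leq 21(u+1)$.
We may assume that $\nu$ is large, so that $u^*\geq\eta\nu/22$.

Put $c=\eta/420$. The strict instance proves (ii).
For (i), enlarge the tied instance to $n=\lceil 18\nu/\gamma\rceil$ applicants
by adding applicants whose lists consist of one private post and a last resort.
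This does not change $u^*$.
Now $\tau=3\nu\leq\gamma n\leq 19\nu$, and $\eta\nu/22\geq c\gamma n$.
\QED

\bigskip

Theorem~\ref{Linear}(ii) excludes approximation ratios below $cn/3$,
unless $\mathrm{P}=\mathrm{NP}$.
On the other hand, a rank-maximal matching $M$ satisfies $u(M)\leq(n-1)u^*$.
This follows from Lemma~\ref{Trivial} when $u^*\geq 1$.
When $u^*=0$, all applicants can receive first choices, and then $u(M)=0$.
So the best approximation ratio is $\Theta(n)$, with or without ties,
unless $\mathrm{P}=\mathrm{NP}$.

\bigskip

\noindent
{\bf Proof of Theorem~\ref{Strict}.}
Take a formula and a positive integer $L$.
For each clause, create $L$ selectors.
Each has one option for each literal of the clause,
and this option has a single signal, labeled by the literal.
For each literal, fix an order of all signals with that label.
The watch list of a signal consists of all signals labeled by the opposite literal,
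in the fixed order.
The $10L$ applicants of each clause form a group.
All lists are strict, and $n=10\nu L$.

If the formula is satisfiable, put every selector into the state of a true literal
of a fixed satisfying assignment.
Use the standard prices with $k=2$, and give price $0$ to the signals held by watchers.
Their watch lists contain only signals with false labels.
These are held by keepers and have price $1$. Hence $u^*\leq 2$.

Suppose that the formula is not satisfiable, and let $M$ have finite factor $u$.
Two intact selectors cannot select opposite literals,
since the two signals would form a cycle of positive length.
So the selected literals are consistent, and some clause has no intact selector.
The group of this clause contains at least $L$ strays.
Each of them holds a post from the overflow sequence of the group
or from one of the three watch lists used in the group.
Lemma~\ref{Selector}(iii) gives $L\leq 4(u+1)$. Thus
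\[
 u^*\geq L/4-1 .
\]

For (i), recall that ETH and the sparsification lemma~\cite{IPZ} give
a constant $\varepsilon_0>0$ such that satisfiability cannot be decided
in $\Order(2^{\varepsilon_0\nu})$ time.
Suppose that an algorithm as in (i) exists.
Fix $\varepsilon>0$ and take $L=2^{\lceil\varepsilon\nu\rceil}$.
Then $n/\log_2 n\leq 10L/\varepsilon$.
So, for large satisfiable formulas, the algorithm returns a matching
of factor less than $L/4-1$.
Running it for its polynomial time bound and evaluating its output decides satisfiability
in $2^{\Order(\varepsilon\nu)}\nu^{\Order(1)}$ time,
where the implied constants do not depend on $\varepsilon$.
This is a contradiction for small $\varepsilon$.

For (ii), use the formulas of Theorem~\ref{PCP} and take $L=\lfloor(d-2)/15\rfloor$.
A watch list has at most $5L$ posts, so every list has length at most $15L+2\leq d$.
Finally, $L/4-1>d/60-2\geq 2$.
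\QED

\section{Discussions}

We have shown that the tractability of popular matchings extends, in a weak form,
to instances of factor two with few ties, and no further unless $\mathrm{P}=\mathrm{NP}$.
The proofs explain the role of ties.
Along a path of fresh applicants, almost every arc is charged to the cost $w_H$.
A tie lets a path pass through a post of $H$ and stay on the same side.
The tied instance of Theorem~\ref{Linear} uses this at the posts $b_o$.

For lists of bounded length $d\geq 240$, Lemma~\ref{Trivial} and Theorem~\ref{Strict}(ii) show
that the guarantee $d$ of a rank-maximal matching is optimal up to a constant factor,
unless $\mathrm{P}=\mathrm{NP}$, even for strict lists with $u^*\leq 2$.

One gap remains.
For strict lists with $u^*\leq 2$, we attain $\Order(n/\sqrt{\log n})$,
while ETH excludes only $o(n/\log n)$.
We have not determined the correct power of the logarithm.
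We have also not optimized any constants,
and the bound of Theorem~\ref{Alg} improves on $n-1$ only for large $t$.

\end{document}
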